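# Solution sets on which derivatives of the active functions cannot certify quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a maximum of finitely many smooth functions, Bonnans and Ioffe showed that quadratic growth around a compact set of minima is equivalent to a second-order condition, provided a transversality hypothesis holds. We show that this hypothesis cannot be removed, even if one may use higher derivatives and rewrite the problem. There is an arc in $\mathbb R^3$ which is the solution set of a $C^\infty$ problem with quadratic growth and has the following property. Every $C^\infty$ finite minimax problem with this solution set has arbitrarily small perturbations without quadratic growth which preserve the solutions, the active indices, and all derivatives of the active functions at the solutions. For each finite $k\ge2$, a semialgebraic set in $\mathbb R^6$ has the same property for $C^k$ problems and derivatives of order at most $k$. For the Bonnans–Ioffe condition itself, a plane convex body is already an obstruction.

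**Keywords** Optimality conditions, quadratic growth, non isolated minima, transversality, regular projection, sufficiency of jets.

## 1 Introduction

A sufficient optimality condition deduces the behaviour of a problem near its solution set $S$ from information collected on $S$. In the classical conditions this information consists of multipliers, critical cones and Hessians of Lagrangians, all computed from the functions which are active at the point under consideration. At an isolated minimum of a finite maximum $f$ of $C^2$ functions, it decides whether
$$f(x)\ge \min f+\beta\,\mathrm{dist}^2(x,S) \tag{1.1}$$
holds locally for some $\beta>0$.

For non isolated minima, Bonnans and Ioffe [4] introduced a general second-order condition, which involves a "regular projection" onto $S$. It implies (1.1), and the converse holds under a transversality hypothesis. Other conditions are given in [10], [11] and [6, §3.5], and convex problems are treated in [5]. For a single $C^2$ function no extra hypothesis is needed: Rebjock and Boumal [9] prove that (1.1) holds exactly when $S$ is a submanifold and the Hessian is positive definite on its normal spaces. Maxima behave differently. For instance, Josz and Ouyang [7, Example A.1] give a maximum of two polynomials which has quadratic growth but not the Kurdyka–Łojasiewicz exponent $1/2$.

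A single function which satisfies (1.1) and fails the second-order test would leave three hopes open. There might be a better test, higher derivatives might help, or the problem might just be badly written. We rule out all three together, for tests which use only the active functions. The obstruction lies in the *set* $S$, so it affects every finite family of functions of the given smoothness having $S$ as its solution set. We know of no earlier obstruction of this kind.

To handle all tests at once, we identify the weakest test of order $k$. This step adapts the theory of sufficient jets, in particular the perturbation by bump functions. See [3] for the classical case, [1] and [12] for jets along a closed set, and [8] for an application to local minima of one function. The main work is the construction of sets on which the weakest test always fails.

Section 2 states the results and Section 3 proves them. Section 4 gives a hypothesis under which the weakest test is also necessary for quadratic growth. Constrained problems are considered in the last section.

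## 2 The main results and their discussion

### 2.1 Notation and terminology

Let $S\subset\mathbb R^q$ be nonempty and compact, and let $2\le k\le\infty$. "Near $S$" means in some neighborhood of $S$.

**Definition 1** A $C^k$ *system on $S$* is a finite family $F=(f_1,\dots,f_m)$ of $C^k$ functions on $\mathbb R^q$ such that $f=\max_i f_i$ vanishes on $S$. It is a *description* of $S$ if, in addition, $f(x)>0$ for all $x\notin S$ near $S$.

We set
$$S_i=\{u\in S: f_i(u)=0\},\qquad I(u)=\{i:u\in S_i\},$$
$$d(x)=\mathrm{dist}(x,S),\qquad d_i(x)=\mathrm{dist}(x,S_i).$$
A function with $S_i=\emptyset$ has no effect on $f$ near $S$, and such functions are disregarded. For a second system $G=(g_i)$ we write $g=\max_i g_i$.

**Definition 2** Two $C^k$ systems $F$ and $G$ on $S$, with the same index set, are *$k$-equivalent* if they have the same sets $S_i$ and, for each $i$, all derivatives of $f_i-g_i$ of order at most $k$ vanish on $S_i$.

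Thus 2-equivalent systems have the same exact and approximate multipliers, critical cones and Lagrangian Hessians at every point of $S$.

### 2.2 The conditions

The **quadratic growth condition** is

**(QGC)** there is a $\beta>0$ such that $f\ge\beta d^2$ near $S$.

For $u\in S$, let $\Omega_\delta(u)$ be the set of probability vectors $\lambda$ supported on $I(u)$ with $\|\sum\lambda_i\nabla f_i(u)\|\le\delta$. Put
$$T_i(u,h)=\nabla f_i(u)h+\tfrac12\nabla^2f_i(u)(h,h).$$
A *regular projection* is a map $\pi$ from a neighborhood of $S$ onto $S$ such that $\|x-\pi(x)\|\le Kd(x)$ for some constant $K$. The **general second-order condition** of [4] is

**(GSO)** for every $\delta>0$ there are a regular projection $\pi$ and an $\alpha>0$ such that, for $x\notin S$ near $S$ and $h=x-\pi(x)$,
$$\max_{\lambda\in\Omega_\delta(\pi(x))}\sum_i\lambda_iT_i(\pi(x),h)\ge\alpha\|h\|^2 .$$

Theorem 1 of [4] says that (GSO) implies (QGC), and that the converse holds under the transversality condition (TC). The latter requires, for $u\in S$ and $i\in I(u)$, that either $f_i$ vanish on a neighborhood of $u$ in $S$, or the contingent cones to $S$ and to $\{f_i=0\}$ at $u$ meet only at $0$.

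For finite $k$ we introduce the **weak condition of order $k$**:

**(W$_k$)** there is an $\alpha>0$ such that $\max_i\,[f_i-\alpha d_i^k]\ge\alpha d^2$ near $S$.

We say that (W$_\infty$) holds if (W$_k$) holds for some finite $k$. Each of these conditions implies (QGC). Their role is explained by two propositions.

**Proposition 1** *A $C^2$ system satisfies (W$_2$) if and only if there are an $\alpha>0$ and a map $\pi$ from a neighborhood of $S$ into $S$ such that, with $h=x-\pi(x)$,*
$$\alpha\|h\|^2\le d(x),\qquad \max_{i\in I(\pi(x))}T_i(\pi(x),h)\ge\alpha\|h\|^2. \tag{2.1}$$
*In particular, (GSO) implies (W$_2$).*

**Proposition 2** *Let $2\le k\le\infty$ and let $F$ be a $C^k$ description of $S$.*

(i) *If $F$ satisfies (W$_k$), so does every $k$-equivalent system.*

(ii) *Otherwise, arbitrarily close to $F$ there are $k$-equivalent descriptions of $S$ which violate (QGC).*

Here and below, closeness refers to the $C^k$ norm or, if $k=\infty$, to any prescribed $C^l$ norm. The perturbation can be supported in any prescribed neighborhood of $S$.

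### 2.3 The theorems

**Theorem 1** *For every integer $r\ge2$ there is an arc $S\subset\mathbb R^3$, the image of a segment under a $C^r$ diffeomorphism of $\mathbb R^3$, such that:*

(i) *$S$ is the set of global minima of a $C^\infty$ system satisfying (QGC);*

(ii) *no $C^\infty$ system on $S$ satisfies (W$_\infty$);*

(iii) *arbitrarily close to every $C^\infty$ description of $S$ there is an $\infty$-equivalent description violating (QGC).*

**Theorem 2** *For every integer $k\ge2$ there is a compact semialgebraic set $S\subset\mathbb R^6$ such that:*

(i) *$S$ is the set of global minima of a system of polynomials of degree at most $k$ satisfying (QGC);*

(ii) *no $C^k$ system on $S$ satisfies (W$_k$);*

(iii) *arbitrarily close to every $C^k$ description of $S$ there is a $k$-equivalent description violating (QGC).*

Condition (GSO) is restrictive even on convex sets, because it forces their boundary to have a second-order expansion.

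**Theorem 3** *Let $S\subset\mathbb R^{q-1}\times\mathbb R$, $q\geq 2$, be a convex body which coincides near the origin with the epigraph of a convex function $\varphi\ge0$, where $\varphi(z)=o(\|z\|)$. If some $C^2$ system on $S$ satisfies (GSO), then there are finitely many quadratic forms $Q_j$ such that*
$$\varphi(z)=\max_jQ_j(z)+o(\|z\|^2). \tag{2.2}$$

### 2.4 Comments and corollaries

**2.4.1** Call *test of order $k$* any property of $C^k$ descriptions which is invariant under $k$-equivalence and implies (QGC). Such a test may use the whole geometry of $S$ and of the $S_i$, compare derivatives at different points, and involve any projection. It may also take for granted that $S$ is exactly the local solution set. Proposition 2 and Theorems 1 and 2 give the following.

**Corollary 1** *For $2\le k\le\infty$, (W$_k$) is the weakest test of order $k$. There is a set which has a $C^k$ description satisfying (QGC), but no $C^k$ description passing any test of order $k$.*

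The arc of Theorem 1 is "nice" in the sense of [4], for $C^r$ diffeomorphisms. So niceness is no substitute for (TC).

**2.4.2** Changes of coordinates and smoothly defined slack variables do not help. Let $\Phi$ be a $C^k$ embedding of a neighborhood of $S$ into some $\mathbb R^{q'}$, and let $G$ be a $C^k$ system on $\Phi(S)$ satisfying (W$_k$). Since $\Phi$ is bi-Lipschitz near $S$, the system $G\circ\Phi$, cut off away from $S$, satisfies (W$_k$) on $S$. Hence parts (ii) and (iii) of Theorems 1 and 2 pass to $\Phi(S)$.

**2.4.3** Condition (W$_2$) reaches sets which (GSO) does not. The next statement is proved in Section 4.

**Corollary 2** *Each of the convex bodies*
$$\{(z,\eta)\in\mathbb R^2:|z|^{3/2}\le\eta\le1\},\qquad \{(z,\eta)\in\mathbb R^3:(z_1^4+z_2^4)^{1/2}\le\eta\le1\}$$
*has a $C^2$ description satisfying (W$_2$), hence (QGC), but no $C^2$ system on it satisfies (GSO).*

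**2.4.4** Two restrictions in our statements are essential. The first is that tests use only active functions. If the values and the first two derivatives of *all* the $f_i$ are known on all of $S$, then Taylor's formula at a nearest point determines $f$ up to $o(d^2)$, and so decides (QGC). Our theorems show that on some sets information about inactive functions is indispensable.

The second restriction is that systems are finite. For any $S$ and any point $c$, the function $d(c)^2-\|x-c\|^2$ is nonpositive on $S$, vanishes at the points of $S$ nearest to $c$, and equals $d(c)^2$ at $x=c$. This infinite family always satisfies the analogue of (W$_2$).

We do not know the smallest possible dimensions in Theorems 1 and 2, nor whether the set in Theorem 2 can be nice.

## 3 Proofs of the theorems

### 3.1 Proof of Propositions 1 and 2

We shall use the estimate $f_i\le Ld$ near $S$, where $L$ is a local Lipschitz constant.

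**3.1.1 Proposition 1.** Assume (2.1). Then $h\to0$ as $d(x)\to0$. By Taylor's formula, the maximizing index satisfies, near $S$,
$$f_i(x)\ge\tfrac\alpha2\|h\|^2\ge\tfrac\alpha4\big(d_i(x)^2+d(x)^2\big).$$
This is (W$_2$).

Conversely, assume (W$_2$). Given $x$, choose $i$ with $f_i(x)\ge\alpha d_i(x)^2$, and let $\pi(x)$ be a nearest point of $S_i$. Then $\alpha\|h\|^2\le Ld(x)$, and Taylor's formula gives $T_i(\pi(x),h)\ge\frac\alpha2\|h\|^2$ near $S$. This is (2.1) with a smaller $\alpha$.

Finally, (GSO) implies (2.1) near $S$, since a convex combination of numbers does not exceed their maximum. □

**3.1.2 Proposition 2(i).** It suffices to treat finite $k$. The index realizing (W$_k$) at $x$ satisfies $\alpha d_i(x)^k\le Ld(x)$, so $d_i(x)\to0$ as $d(x)\to0$. If $G$ is $k$-equivalent to $F$, Taylor's formula at a nearest point of $S_i$ gives $|g_i-f_i|=o(d_i^k)$ uniformly. Hence $G$ satisfies (W$_k$) with $\alpha/2$. □

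**3.1.3 Proposition 2(ii).** Let $V$ be a compact neighborhood of $S$ with $f>0$ on $V\setminus S$. Consider the $C^k$ families $G$ such that each $g_i-f_i$ is supported in $V$ and has vanishing derivatives of order at most $k$ on $S_i$. They form a complete metric space for the $C^k$ topology. Let $E$ be the subset defined by
$$g_i<0\ \text{ on }S\setminus S_i\ \text{ for all } i,\qquad g>0\ \text{ on }V\setminus S.$$
Its elements are descriptions $k$-equivalent to $F$, and $F\in E$. The sets $S\setminus S_i$ and $V\setminus S$ are countable unions of compact sets. So $E$ is a $G_\delta$ set, and hence a Baire space.

An element of $E$ satisfies (QGC) exactly when it lies in one of the closed sets
$$A_n=\{G\in E: g\ge d^2/n\text{ on }V\}.$$
It is enough to show that each $A_n$ has empty interior in $E$.

Let $G\in A_n$ and $0<\varepsilon<1/(2n)$. Take $l=k$ if $k$ is finite, and any integer $l\ge2$ otherwise. By (i), $G$ violates (W$_l$). So there are points $x\notin S$, arbitrarily close to $S$, with
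$$g_i(x)<\varepsilon\big(d_i(x)^l+d(x)^2\big)\quad\text{for all }i. \tag{3.1}$$
Let $J=\{i:g_i(x)>0\}$. If a sequence on which $g_i>0$ converges to a point of $S$, that point is in $S_i$. We can therefore choose $x$ in $V$ so that, for all $i\in J$, we have $d_i(x)\le1$ and the closed ball $B_i$ of center $x$ and radius $d_i(x)/2$ lies in $V$. Note that $B_i\cap S_i=\emptyset$.

Fix a smooth $\chi\ge0$ supported in the unit ball, with $\chi(0)=1$. Set
$$\psi_i(y)=\varepsilon\, d_i(x)^l\,\chi\big(2(y-x)/d_i(x)\big)\quad(i\in J),\qquad \psi_i=0\quad(i\notin J),$$
and $G^s=G-s\psi$ for $0\le s\le1$. The $C^l$ norm of $\psi$ is at most $C_l\varepsilon$, where $C_l$ does not depend on $x$ or $\varepsilon$. Each $g_i^s$ coincides with $g_i$ near $S_i$ and is negative on $S\setminus S_i$.

The set $K=\bigcup_{i\in J}\{y\in B_i:g_i(y)\ge0\}$ is compact, contains $x$, and does not meet $S$. At a point of $V\setminus K$, a function attaining the maximum $g\ge0$ is not modified, so $g^s=g$ there. The function $\mu(s)=\min_K g^s/d^2$ is continuous. We have $\mu(0)\ge1/n$, and $\mu(1)<\varepsilon$ by (3.1). Choose $s$ with $\mu(s)=1/(2n)$. Then $G^s\in E\setminus A_n$, as required. □

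The proof shows that the descriptions without quadratic growth are even residual in $E$. In Theorems 1 and 2, part (iii) now follows from part (ii).

### 3.2 Proof of Theorem 1

**3.2.1 The arc.** For $l\ge r$ let $\xi_l=2^{-l}$. Choose smooth functions $\chi_l\ge0$ with pairwise disjoint compact supports in $(0,1)$, such that $\chi_l=1$ near $\xi_l$. For numbers $\varepsilon_l>0$ put
$$a(\xi)=\sum_l\varepsilon_l\chi_l(\xi)(\xi-\xi_l)_+^{\,l+1/2},\qquad b(\xi)=\sum_l\varepsilon_l\chi_l(\xi)(\xi_l-\xi)_+^{\,l+1/2}.$$
Then $a,b\ge0$, $ab=0$, and
$$p(\xi):=a(\xi)^2-b(\xi)^2=\sum_l\varepsilon_l^2\chi_l(\xi)^2(\xi-\xi_l)^{2l+1}.$$
Take $\varepsilon_l$ so small that the $l$-th terms of $a$ and $b$ have $C^r$ norm at most $2^{-l}$, and the $l$-th term of $p$ has $C^l$ norm at most $2^{-l}$. Then $a,b\in C^r$ and $p\in C^\infty$. Let
$$S=\{(\xi,a(\xi),b(\xi)):0\le\xi\le1\}.$$
This is the image of a segment under the diffeomorphism $(\xi,y,z)\mapsto(\xi,y+a(\xi),z+b(\xi))$.

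**3.2.2 Quadratic growth.** Consider the eight functions
$$\pm\big(y^2-z^2-p(\xi)\big),\quad \pm yz,\quad -y,\quad -z,\quad -\xi,\quad \xi-1 .$$
Their maximum $f$ is nonnegative and vanishes on $S$, and the set $\{f\le1\}$ is bounded.

Let $f(x)=\varepsilon\le1$. Moving $x$ by $O(\varepsilon)$, we may assume that $0\le\xi\le1$, $y,z\ge0$ and $f(x)=O(\varepsilon)$. Regard $(y,z)$ and $(a(\xi),b(\xi))$ as complex numbers $\zeta$ and $\zeta_0$. Both lie in the closed first quadrant, so $|\zeta-\zeta_0|\le|\zeta+\zeta_0|$. As $\zeta_0^2=p(\xi)$,
$$|\zeta-\zeta_0|^2\le|\zeta^2-p(\xi)|\le|y^2-z^2-p(\xi)|+2|yz|=O(\varepsilon).$$
Thus $d^2\le Cf$ on $\{f\le1\}$, which proves (i).

**3.2.3 Failure of every test.** Let $G$ be any $C^\infty$ system on $S$ and let $k$ be finite. Fix $l\ge\max(k,r)$, and put $N=2l+1$ and
$$\gamma(s)=(\xi_l+s^2,\ \varepsilon_ls^N,\ 0).$$
For small $s\ge0$, $\gamma(s)$ is the only point of $S$ with abscissa $\xi_l+s^2$.

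We test (W$_k$) on the other half of this cusp, at $x_s=\gamma(-s)$ with $s\downarrow0$. Since $y\ge0$ on $S$, and $g_i(\gamma(s))\le0$, we have
$$d(x_s)\ge\varepsilon_ls^N,\qquad g_i(x_s)\le Cs^N .$$
For each $i$ there are two possibilities.

(A) The positive zeros of $g_i\circ\gamma$ accumulate at $0$. Then all derivatives of this smooth function vanish at $0$. Hence $g_i(x_s)=o(s^{2N})=o(d(x_s)^2)$.

(B) They do not. Then, for some $\theta>0$, no point of $S_i$ has its abscissa in $(\xi_l,\xi_l+\theta)$. So $d_i(x_s)\ge s^2$ for small $s$. As $N\ge2k+1$, we get $g_i(x_s)\le Cs\,d_i(x_s)^k$.

For every $\alpha>0$ and all small $s$, it follows that $g_i(x_s)<\alpha\big(d_i(x_s)^k+d(x_s)^2\big)$ for all $i$. So (W$_k$) fails. □

### 3.3 Proof of Theorem 2

A $C^k$ function can follow one half of a cusp of high order without following the other, so the preceding argument does not apply. We place a cusp at every scale near one point. The Taylor polynomial at that point then supplies the missing rigidity.

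**3.3.1 The set.** Write $x=(v_0,v_1,v_2,v_3,z,w)$ and $\rho(\sigma)=\sigma^{k+1/2}$. Let
$$S=\big\{(t,t\sigma,t\sigma^2,t\sigma^3,t^{k/2},w):\ t,\sigma\in[0,1],\ \ t^{k/2}(1+\rho(\sigma))\le|w|\le2\big\}.$$
Put $P=v_2^{k-1}v_3$, so that $P=t^k\rho(\sigma)^2$ on $S$. Our system consists of the affine functions
$$-v_j,\quad v_j-v_0\quad(j=1,2,3),\qquad v_0-1,\quad -z,\quad \pm w-2, \tag{3.2}$$
and of the polynomials
$$\pm(v_0v_2-v_1^2),\quad\pm(v_0v_3-v_1v_2),\quad\pm(z^2-v_0^k),\quad z^2-w^2,\quad P-(w\pm z)^2. \tag{3.3}$$
Their maximum $f$ is nonnegative and vanishes on $S$, and the set $\{f\le1\}$ is bounded.

**3.3.2 Quadratic growth.** Let $f(x)=\varepsilon\le1$. Moving $x$ by $O(\varepsilon)$, we may assume that the functions (3.2) are nonpositive and that $f(x)=O(\varepsilon)$.

Put $t=v_0$ and $\sigma=v_1/t$, with $\sigma=0$ if $t=0$. For $j=2,3$ let $e_j=|v_j-t\sigma^j|$. By (3.3),
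$$te_2=O(\varepsilon),\qquad te_3\le|v_0v_3-v_1v_2|+v_1e_2=O(\varepsilon).$$
Both $v_j$ and $t\sigma^j$ lie in $[0,t]$. Therefore $e_j^2\le te_j=O(\varepsilon)$ and, with $a=t^{k/2}\rho(\sigma)$,
$$|P-a^2|\le kt^{k-1}\max(e_2,e_3)=O(\varepsilon).$$
Also $|z-t^{k/2}|^2\le|z^2-t^k|=O(\varepsilon)$.

The last three functions in (3.3) now give
$$z\le|w|+O(\sqrt\varepsilon),\qquad a\le\big||w|-z\big|+O(\sqrt\varepsilon).$$
Together these imply $|w|\ge t^{k/2}+a-O(\sqrt\varepsilon)$. Since $t^{k/2}+a\le2$, the point $x$ is within $O(\sqrt\varepsilon)$ of $S$. This proves (i).

**3.3.3 Failure of every test.** Set
$$X(t,\sigma,\omega)=(t,t\sigma,t\sigma^2,t\sigma^3,t^{k/2},t^{k/2}\omega),\qquad x_{t,\sigma}=X(t,\sigma,1-\rho(\sigma)).$$
As $t\downarrow0$, $x_{t,\sigma}$ tends to $0\in S$. Part (ii) follows by applying the next lemma to each of the finitely many functions of a system.

**Lemma 1** *Let $g$ be a $C^k$ function with $g\le0$ on $S$ and $Z=S\cap\{g=0\}\neq\emptyset$, and let $\alpha>0$. There is a $\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0)$ and all sufficiently small $t>0$,*
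$$g(x_{t,\sigma})<\alpha\big(\mathrm{dist}(x_{t,\sigma},Z)^k+d(x_{t,\sigma})^2\big). \tag{3.4}$$

**Proof** The function $z-|w|$ is nonpositive on $S$ and equals $t^{k/2}\rho(\sigma)$ at $x_{t,\sigma}$. Hence
$$d(x_{t,\sigma})\ge t^{k/2}\rho(\sigma)/2. \tag{3.5}$$

For bounded $(\sigma,\omega)$ we have $\|X\|=O(t)$. Taylor's formula at the origin gives, uniformly for such $(\sigma,\omega)$,
$$g(X(t,\sigma,\omega))=\sum_{\nu=0}^{2k}t^{\nu/2}Q_\nu(\sigma,\omega)+o(t^k),$$
where the $Q_\nu$ are polynomials. Each factor $\omega$ comes with a factor $t^{k/2}$. So $Q_\nu$ is affine in $\omega$ for $\nu<2k$, while $Q:=Q_{2k}$ has degree at most two in $\omega$. The coefficient of $\omega^2$ in $Q$ is the constant $A=\frac12\partial_w^2g(0)$.

If $0\le\sigma\le1$ and $|\omega|\ge1+\rho(\sigma)$, then $X(t,\sigma,\omega)\in S$ for small $t$. Hence the first nonzero $Q_\nu$, if there is one, is nonpositive in this region.

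Suppose that its index is less than $2k$. Being affine in $\omega$ and nonpositive on two opposite half-lines, it does not depend on $\omega$. It is then a nonzero polynomial in $\sigma$, negative for small $\sigma>0$. So $g(x_{t,\sigma})<0$ for small $t$, and (3.4) holds.

We may therefore assume that
$$g(X(t,\sigma,\omega))=t^kQ(\sigma,\omega)+o(t^k). \tag{3.6}$$
The polynomials
$$R_\pm(s)=Q\big(s^2,\pm(1+s^{2k+1})\big)$$
are nonpositive on $[0,1]$, and $Q(\sigma,1-\rho(\sigma))=R_+(-\sqrt\sigma)$. If this quantity is nonpositive for all small $\sigma>0$, then (3.4) follows from (3.5) and (3.6). As $R_+$ is a polynomial, the only remaining case is that it is positive for all small $\sigma>0$.

In that case $Q(\sigma,\cdot)$ is positive at $1-\rho$ and nonpositive at $\pm(1+\rho)$, so $A<0$. Clearly $R_+\not\equiv0$. Also $R_-\not\equiv0$. Otherwise, taking $s=\pm\sqrt\sigma$, the two roots of $Q(\sigma,\cdot)$ would be $-1-\rho$ and $-1+\rho$, and $Q(\sigma,1-\rho)$ would be negative. Hence there is a $\sigma_1\in(0,1)$ such that
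$$Q(\sigma',1-\rho(\sigma'))>0>Q\big(\sigma',\pm(1+\rho(\sigma'))\big)\qquad(0<\sigma'\le\sigma_1).$$

Fix $0<\sigma\le\sigma_1/2$. By (3.6), the function $g(X(t',\sigma',\cdot))$ has the same signs at these three points, for all $\sigma'\in[\sigma/2,2\sigma]$ and all small $t'>0$, uniformly in $\sigma'$. Since $A<0$, $g$ is concave in $w$ on a cube centered at the origin. A concave function which is negative at both ends of an interval, and positive somewhere inside, is negative outside the interval.

Consequently, in some neighborhood of the origin, $Z$ has no point with $v_0>0$ and $\sigma/2\le v_1/v_0\le2\sigma$. Every point within distance $t\sigma/4$ of $x_{t,\sigma}$ satisfies these inequalities. So for small $t$,
$$\mathrm{dist}(x_{t,\sigma},Z)\ge t\sigma/4 .$$

On the other hand,
$$Q(\sigma,1-\rho)\le Q(\sigma,1-\rho)-Q(\sigma,1+\rho)\le L\rho,$$
with $L>0$ independent of $\sigma$. Thus, for small $t$,
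$$g(x_{t,\sigma})\le2L\,t^k\sigma^{k+1/2}\le2L\,4^k\sqrt\sigma\ \mathrm{dist}(x_{t,\sigma},Z)^k .$$
This gives (3.4) as soon as $2L4^k\sqrt\sigma<\alpha$. □

### 3.4 Proof of Theorem 3

By (GSO) there are $K,\alpha>0$ with the following property. For each $x\notin S$ near $S$ there are $u\in S$ and $i\in I(u)$ such that $h=x-u$ satisfies
$$\|h\|\le Kd(x),\qquad T_i(u,h)\ge\alpha\|h\|^2. \tag{3.7}$$
If $x$ is close to the origin, then $i\in I(0)$. Write points as $(z,\eta)$. The tangent cone to $S$ at $0$ is $\{\eta\ge0\}$, and $f_i\le0$ on $S$. So for $i\in I(0)$ we have $\nabla f_i(0)=(0,-c_i)$ with $c_i\ge0$.

(A) Suppose $c_i=0$. Then $H=\nabla^2f_i(0)$ is nonpositive on a half-space, hence negative semidefinite. For $u\in S_i$ tending to $0$, the equality $f_i(u)=0$ gives $H(u,u)=o(\|u\|^2)$. Since $\|Hu\|^2\le\|H\|\,|H(u,u)|$, we get $\nabla f_i(u)=o(\|u\|)$. Moreover $\nabla^2f_i(u)(h,h)\le\alpha\|h\|^2$ for $u$ near $0$. So (3.7) can hold with this index only if $\|h\|=o(\|u\|)$.

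(B) Suppose $c_i>0$. Near $0$, the zero set of $f_i$ is the graph of a $C^2$ function $\psi_i\le\varphi$, with $\psi_i(0)=0$ and $\nabla\psi_i(0)=0$. A point $(z,\eta)\in S_i$ near $0$ satisfies $\eta=\psi_i(z)=\varphi(z)$.

Let $D$ be the set of $z$ near $0$ at which $\varphi(z)=\psi_i(z)$ for some index of type (B). Fix $\theta\in(0,1)$ and apply (3.7) to $x=(z,-\theta\|z\|)$, $z\ne0$. For small $z$ we have $\theta\|z\|\le d(x)\le2\theta\|z\|$. Hence $\|h\|\ge\theta\|z\|$ and $\|u\|=O(\|z\|)$, and the index must be of type (B). In particular such indices exist, and $\mathrm{dist}(z,D)\le2K\theta\|z\|$. As $\theta$ is arbitrary,
$$\mathrm{dist}(z,D)=o(\|z\|). \tag{3.8}$$

Let $Q(z)$ be the maximum of $\frac12\nabla^2\psi_i(0)(z,z)$ over the indices of type (B). Then $\varphi(z)\ge Q(z)+o(\|z\|^2)$, and $\varphi(z)=Q(z)+o(\|z\|^2)$ for $z\in D$.

For the upper bound off $D$, take unit vectors $e_1,\dots,e_q\in\mathbb R^{q-1}$ whose convex hull has $0$ in its interior, and fix $\theta\in(0,1/2)$. By (3.8) there are points $z^j\in D$ at distance $o(\|z\|)$ from $z+\theta\|z\|e_j$. For small $z$ their convex hull contains $z$. By convexity,
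$$\varphi(z)\le\max_j\varphi(z^j)\le Q(z)+C\theta\|z\|^2+o(\|z\|^2),$$
with $C$ independent of $\theta$. This proves (2.2). □

## 4 A case in which there is no gap

The weak condition becomes necessary for quadratic growth when each function leaves the value $0$ fast enough along $S$. Neither (TC) nor any regularity of $S$ is required.

**Proposition 3** *Let a $C^2$ system satisfy (QGC). Suppose that, for some integer $k\ge2$ and some $c>0$,*
$$-f_i(u)\ge c\,d_i(u)^k\quad\text{for all }u\in S\text{ and all }i. \tag{4.1}$$
*Then (W$_k$) holds.*

**Proof** Let $x$ be near $S$ and let $u$ be a nearest point of $S$. Since $d_i(x)\le d(x)+d_i(u)$, (4.1) gives a constant $\kappa>0$ such that
$$d_i(x)^k\le\kappa\big(d(x)^2-f_i(u)\big).$$
Let $\alpha>0$ be such that $\tau:=\alpha\kappa\le1/2$, and suppose that the inequality in (W$_k$) fails at $x$. Then $d(x)>0$, and for all $i$,
$$f_i(x)<\alpha(\kappa+1)d(x)^2-\tau f_i(u).$$
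The point $y=(1-\tau)x+\tau u$ satisfies $d(y)\ge d(x)/2$. Let $M$ bound the Hessians near $S$. Using $f_i(u)\le0$, we obtain for all $i$
$$f_i(y)\le(1-\tau)f_i(x)+\tau f_i(u)+M\tau d(x)^2\le\alpha(\kappa+1+M\kappa)\,d(x)^2 .$$
This contradicts (QGC) at $y$ if $\alpha(\kappa+1+M\kappa)<\beta/4$. □

**Corollary 3** *A real analytic system satisfies (QGC) if and only if it satisfies (W$_\infty$).*

**Proof** Under (QGC), $S$ coincides near $S$ with $\{f\le0\}$. So $S$ and the $S_i$ are compact semianalytic sets, and the $d_i$ are subanalytic. The Łojasiewicz inequality [2, Theorem 6.4] states that if $\phi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\phi^{-1}(0)\subset\psi^{-1}(0)$, then $|\phi|\ge c|\psi|^k$ for some $c,k>0$. Applied to $f_i$ and $d_i$ on $S$, it gives (4.1) for large $k$. The converse is clear. □

Thus the system in Theorem 1(i) cannot be analytic. Theorem 2 shows that the order in Corollary 3 is unbounded for polynomials in six variables, however the problem is rewritten with smooth functions.

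**The exponents in (4.1) and (2.1) are sharp.** Take $S=[-1,1]\times\{0\}$ and the system
$$\pm|\xi|^p\eta,\qquad\pm\eta-|\xi|^p,\qquad\pm\xi-1 .$$
Distinguishing $|\eta|\le2|\xi|^p$ from $|\eta|>2|\xi|^p$, we find $f\ge\eta^2/2$ for $|\eta|\le1$. Also $f\ge|\xi|-1$. So (QGC) holds.

For real $p>k$ this system is $C^k$ and satisfies (4.1) with exponent $p$ in place of $k$. Yet (W$_k$) fails at the points $(\xi,|\xi|^{p'})$, where $k<p'<p$ and $\xi\to0$. Indeed, the first two functions are $o(d^2)$ there, the next two are $o(d_i^k)$, and the last two are negative.

For $p=2$, Proposition 3 gives (W$_2$). Let $\pi$ and $\alpha$ satisfy (2.1), and take $x=(\xi,\eta)$ with $\eta=2\xi^2/\alpha$ and $\xi\ne0$ small. At $u=(v,0)$ with $0<|v|<1$, only the first two functions are active. For them, with $h=x-u$,
$$|T_i(u,h)|=|\xi^2-(\xi-v)^2|\,\eta\le(\alpha/2+\eta)\|h\|^2<\alpha\|h\|^2 .$$
So $\pi(x)=0$ and $\|x-\pi(x)\|^2\ge\alpha d(x)/2$. The projection must therefore move some points by an amount of order $\sqrt{d(x)}$.

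**Proof of Corollary 2** Write either body as $S=\{\varphi(z)\le\eta\le1\}$. The function $|z|^{3/2}$ violates (2.2), since it is not $O(z^2)$. If the homogeneous function $(z_1^4+z_2^4)^{1/2}$ satisfied (2.2), it would coincide with a quadratic form on an open set. This is impossible, because $z_1^4+z_2^4$ is not the square of a polynomial. So Theorem 3 excludes (GSO) in both cases.

Now consider the $C^2$ system
$$0,\qquad\varphi(z)^2-\eta^2,\qquad-\eta,\qquad\eta-1 .$$
Let $f(z,\eta)=\varepsilon\le1$. After a move of $O(\varepsilon)$ we have $0\le\eta\le1$ and $\varphi(z)\le\eta+O(\sqrt\varepsilon)$. Replace $\eta$ by $\max(\eta,\varphi(z))$. If this number exceeds $1$, divide the point by it. By convexity the result lies in $S$, and the total move is $O(\sqrt\varepsilon)$. Hence (QGC) holds.

On $S$ we have
$$(\eta-\varphi(z))^2\le\eta^2-\varphi(z)^2,\qquad\|z\|^2+\eta^2\le C\eta,\qquad(1-\eta)^2\le1-\eta .$$
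These inequalities give (4.1) with $k=2$ for the three nonzero functions. Proposition 3 then gives (W$_2$). □

## 5 Constrained problems

Consider a program with finitely many constraints,
$$(P)\qquad\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (i\in\mathcal I),\quad f_j(x)=0\ \ (j\in\mathcal E),$$
with value $c$ and compact solution set $\Sigma$. As in [4, §5], the functions $f_0-c$, $f_i$ and $\pm f_j$ form a description of $\Sigma$.

The constrained condition (GSO$_P$) of [4] bounds from below a nonnegative combination, of total weight at most one, of the terms $T_i$ of the active members of this description. It therefore implies (2.1), and so (W$_2$).

We shall also use [4, Proposition 6]. It states that, if the Mangasarian–Fromovitz qualification (MF) holds on $\Sigma$, then (QGC) for this description is equivalent to
$$f_0(x)\ge c+\beta\,\mathrm{dist}^2(x,\Sigma)\quad\text{for some }\beta>0\text{ and all feasible }x\text{ near }\Sigma. \tag{5.1}$$

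**Corollary 4** *Let $2\le k\le\infty$. There is a program with linear cost and inequality constraints, satisfying (MF) and (5.1), whose compact solution set $\Sigma$ has the following properties.*

(i) *No $C^k$ program with solution set $\Sigma$ satisfies (GSO$_P$).*

(ii) *Every inequality constrained $C^k$ program with solution set $\Sigma$ which satisfies (MF) on $\Sigma$ has arbitrarily small $C^k$ perturbations violating (5.1). These have the same solution set, value and active constraints. At each solution, the cost and the active constraints keep the same derivatives up to order $k$.*

*For finite $k$ the program has seven variables and polynomial constraints of degree at most $k$. For $k=\infty$ it has four variables and $C^\infty$ constraints.*

**Proof** Take $S$ and the system $(f_i)$ from Theorem 2 if $k$ is finite, and from Theorem 1 otherwise. Minimize $\tau$ subject to $f_i(x)\le\tau$ for all $i$. Then $\Sigma=S\times\{0\}$, and increasing $\tau$ verifies (MF). Feasible points near $\Sigma$ satisfy $\tau\ge\beta d(x)^2$ and $\tau\ge\tau^2$, so (5.1) holds.

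By 2.4.2, no $C^k$ system on $\Sigma$ satisfies (W$_k$). Condition (W$_2$) implies (W$_k$), because the index realizing it has $d_i\le1$ near $\Sigma$. This proves (i).

For (ii), apply the construction of 3.1.3 to the description associated with the given program. Take $V$ so small that the constraints which are never active on $\Sigma$ are negative on $V$, and leave those constraints unchanged. The perturbed maximum vanishes on $\Sigma$, is positive on $V\setminus\Sigma$, and is unchanged outside $V$. The perturbed cost equals $c$ on $\Sigma$. So the perturbed program has value $c$ and solution set $\Sigma$. It still satisfies (MF) on $\Sigma$, since the active gradients are unchanged. As it violates (QGC), it violates (5.1). □
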